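# A Martingale-Free Convergence Proof for Online Information Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that schedules sensing agents for remote inference must learn how much each agent contributes to the task. Singh, Saad, and Adjakplé estimate this information value (IV) by stochastic gradient descent on a Shapley regression loss. Their main theorem gives a finite-time mean-square error bound and almost sure convergence, with the latter left to the Robbins–Siegmund theorem. In this paper, both conclusions are proved from first principles, with the same constants and learning rates. The finite-time bound is obtained by writing each update as the midpoint of a noiseless contraction and a pure noise step. Almost sure convergence is then obtained from one nonnegative series and the triangle inequality. No martingale theorem or maximal inequality is used, and the noise may be unbounded. It is also shown that the noise constant must bound the gradient noise, as it does in the original proof, and that a bound on the utility variance alone is not enough.

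**Index Terms.** Information value, Shapley value, stochastic gradient descent, almost sure convergence.

## I. Introduction

When several agents share a limited uplink, a base station (BS) should favor those whose observations most improve its inference. In [1], this contribution is called the global IV and is modeled by the Shapley value. The BS sees the utility of only one coalition per slot, so it updates its estimate by stochastic gradient descent (SGD) on a regression loss with the KernelSHAP weights [2]. The guarantee for this estimator is [1, Theorem 1].

The proof of that theorem has two parts. The first expands the squared error, separates the noise from the random curvature, and absorbs a second-order term into the drift. The second is a citation of the almost-supermartingale theorem of Robbins and Siegmund [3], which rests on Doob's convergence theorem. Most of the depth of a complete proof therefore lies in that citation. Our aim is a proof that does not need it.

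### A. Related Works

Finite-time bounds of this type go back to Moulines and Bach [4] and to Needell, Srebro, and Ward [5]. The shortest earlier proof known to us is that of Gower et al. [6, Theorem 3.1]. It gives the same contraction factor and steady-state error as [1], by the same expansion. Almost sure convergence for strongly convex problems is normally derived from supermartingale convergence, as in [7], [8]. The approach of [9] avoids Doob's theorem but still works with supermartingale-type processes.

A second line of work argues along sample paths. A lemma of Alber, Iusem, and Solodov [10, Proposition 2], also in [11, Lemma A.5], concerns nonnegative sequences with $\sum_t a_t=\infty$, $\sum_t a_tx_t<\infty$, and $|x_{t+1}-x_t|\le Ka_t$. It concludes that $x_t\to0$. Li and Orabona [12] apply it to SGD with bounded gradients and bounded noise, neither of which is assumed here. For unbounded noise, Bertsekas and Tsitsiklis [13] and Li and Milzarek [14] first control the accumulated noise by martingale methods and then rule out repeated crossings of an interval. This second line of work is the closest to ours, and we take from it the idea of charging the movement of the iterates to a convergent series.

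Two other borrowed ideas should be credited. Writing a gradient step as an average of two maps is standard for averaged operators [15]. Weighting increments by the squared error is the device in Tao's proof of a Barbălat-type lemma [16].

### B. Contributions

We give a self-contained proof of [1, Theorem 1]. Its features are the following.

- We obtain the one-step inequality by applying convexity to a midpoint. No second-order term has to be absorbed. Unequal weights give a smaller noise term and nearly double the range of learning rates.
- We prove almost sure convergence by placing the *realized* size of the noise inside the convergent series. The series then bounds the length of the path outside any ball around the target. This removes both the boundedness assumptions of [12] and the martingale step of [13], [14].
- We resolve a discrepancy between the wording of the noise assumption in [1] and its use there, by a counterexample and a corrected constant.

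Section II gives the model and the statements, Section III compares the proofs, and Section IV concludes. Appendix A contains the whole proof of the main theorem.

## II. System Model

### A. Global IV Estimator

There are $N\ge2$ agents. A nonempty proper coalition $S$ has membership vector $\boldsymbol k(S)\in\{0,1\}^N$ and weight

$$\omega(S)=\frac{N-1}{\binom{N}{|S|}\,|S|\,(N-|S|)}.$$

Let $\mathcal F_t$ be the history before slot $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. In slot $t$, the BS draws a coalition $S_t$ with conditional law $q$ and observes its centered utility $\bar U_t=\bar U_t(S_t)$. With $\boldsymbol k_t=\boldsymbol k(S_t)$ and $\omega_t=\omega(S_t)$, the estimator of [1] is

$$\boldsymbol\psi_{t+1}=\boldsymbol\psi_t+\alpha_t\omega_t\big(\bar U_t-\boldsymbol k_t^\top\boldsymbol\psi_t\big)\boldsymbol k_t. \tag{1}$$

The initial estimate $\boldsymbol\psi_0$ and the learning rates $\alpha_t\ge0$ are deterministic.

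Put $\boldsymbol A_t=\omega_t\boldsymbol k_t\boldsymbol k_t^\top$. As in [1, Theorem 1], the regression problem is fixed, so $\boldsymbol G=\mathbb E_t[\boldsymbol A_t]$ and $\boldsymbol b=\mathbb E_t[\omega_t\bar U_t\boldsymbol k_t]$ are constants. The target is $\boldsymbol\psi^*=\boldsymbol G^{-1}\boldsymbol b$. Define the error and the gradient noise by

$$\boldsymbol v_t=\boldsymbol\psi_t-\boldsymbol\psi^*,\qquad \boldsymbol\nu_t=\omega_t\big(\boldsymbol k_t^\top\boldsymbol\psi^*-\bar U_t\big)\boldsymbol k_t.$$

Then (1) and $\boldsymbol G\boldsymbol\psi^*=\boldsymbol b$ read

$$\boldsymbol v_{t+1}=\boldsymbol v_t-\alpha_t(\boldsymbol A_t\boldsymbol v_t+\boldsymbol\nu_t),\qquad \mathbb E_t[\boldsymbol\nu_t]=\boldsymbol 0. \tag{2}$$

### B. Convergence Guarantees

**Assumption 1.** *Every $S$ in the support of $q$ satisfies $\omega(S)\|\boldsymbol k(S)\|^2\le\kappa$. Equivalently, $\boldsymbol 0\preceq\boldsymbol A_t\preceq\kappa\boldsymbol I$.*

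**Assumption 2.** *The gradient noise satisfies $\mathbb E_t\|\boldsymbol\nu_t\|^2\le\sigma^2<\infty$.*

**Assumption 3.** *There is a constant $\mu>0$ with $\boldsymbol G\succeq\mu\boldsymbol I$.*

Assumption 2 is stated in the form in which it is used in [1, Appendix A]. The wording in [1] refers instead to the conditional variance of the utility. Proposition 1 below treats that wording.

**Theorem 1** ([1, Theorem 1])**.** *Under Assumptions 1–3, let $\alpha_t\kappa\le1/2$ for all $t$. Write $\Lambda_{s,T}=\prod_{t=s}^{T-1}(1-\mu\alpha_t)$, where an empty product equals $1$. For every $T$,*

$$\mathbb E\|\boldsymbol\psi_T-\boldsymbol\psi^*\|^2\le\Lambda_{0,T}\|\boldsymbol\psi_0-\boldsymbol\psi^*\|^2+\sum_{t=0}^{T-1}\Lambda_{t+1,T}\,2\alpha_t^2\sigma^2. \tag{3}$$

*When $\alpha_t\equiv\alpha$, the right-hand side equals*

$$(1-\mu\alpha)^T\|\boldsymbol\psi_0-\boldsymbol\psi^*\|^2+\frac{2\alpha\sigma^2}{\mu}\big[1-(1-\mu\alpha)^T\big]. \tag{4}$$

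*When $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, the estimates $\boldsymbol\psi_t$ converge to $\boldsymbol\psi^*$ almost surely.*

*Proof.* The proof is in Appendix A. For (3) and (4), it uses the hypotheses only in the slots $t<T$. ∎

The midpoint explains the constants in Theorem 1. Each of its two endpoints uses the doubled learning rate $2\alpha_t$. The noiseless step does not overshoot when $2\alpha_t\kappa\le1$, and the noise step contributes half of $4\alpha_t^2\sigma^2$. The almost sure statement also has a geometric reason. The iterates keep returning to each ball around $\boldsymbol\psi^*$, while the steps that start outside the ball have finite total length. Late iterates must therefore be close to the ball.

Other weights can be used in place of the midpoint.

**Corollary 1.** *Theorem 1 extends to all learning rates with $\alpha_t\kappa<1$, provided that the factor $2$ in (3) and (4) is replaced by $1/(1-\alpha_t\kappa)$.*

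*Proof.* The proof is in Appendix B. ∎

The new factor is at most $2$ on the original range and tends to $1$ as $\alpha_t\to0$. The resulting steady-state bound $\alpha\sigma^2/[\mu(1-\alpha\kappa)]$ is the one known from [5, Theorem 2.1].

It remains to relate Assumption 2 to the variance of the utility. The gradient noise also contains the error made by fitting an additive model to a game that is not additive.

**Proposition 1.** *Let Assumption 3 hold, and let $\mathbb E[\bar U_t\mid\mathcal F_t,S_t]=u(S_t)$ for a fixed function $u$. Suppose that the variance of $\bar U_t$, conditioned either on $\mathcal F_t$ or on $(\mathcal F_t,S_t)$, is at most $\sigma_U^2$. Then Assumption 2 holds with $\sigma^2=\sigma_U^2+\rho^2$, where*

$$\rho^2=\sum_S q(S)\,\omega(S)^2\,|S|\,\big(u(S)-\boldsymbol k(S)^\top\boldsymbol\psi^*\big)^2<\infty. \tag{5}$$

*With $\sigma^2=\sigma_U^2$, the bound (3) can fail.*

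*Proof.* The proof is in Appendix C. ∎

Thus, under the wording of [1], almost sure convergence holds unchanged, and (3) holds once the variance bound is enlarged by $\rho^2$. For an additive game, $\rho=0$. In general, no proof can dispense with an enlargement.

## III. Comparison and Analysis

Table I lists what each method needs in order to pass from a one-step inequality to almost sure convergence.

**Table I.** Routes to almost sure convergence.

| Method | Unbounded noise allowed | Martingale theory needed | Final step |
|---|---|---|---|
| Almost supermartingale [1], [3], [7], [8] | Yes | Yes | Show that the limit exists, then that it is zero |
| Noise control and crossings [13], [14] | Yes | Yes | Contradiction from repeated crossings |
| Sequence lemma [10], [11], as used in [12] | No | No | Apply the lemma |
| Appendix A | Yes | No | Triangle inequality |

The finite-time argument was already short in [1], [6], and the saving there is modest. Applying convexity before expanding the square reduces it to one display. The main saving is in the almost sure statement. Beyond elementary properties of conditional expectation, our argument uses one probabilistic fact: a series of nonnegative random variables with summable expectations is finite almost surely. It does not require showing first that the iterates are bounded or that the error has a limit.

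## IV. Conclusion

We have proved the finite-time bound and the almost sure convergence of the online IV estimator of [1] using a midpoint, a telescoping sum, and the triangle inequality. The proof keeps the original constants, needs only a second moment of the noise, and uses no martingale theory. We have also shown that the noise constant must account for the regression residual as well as the variance of the observed utility.

## Appendix A: Proof of Theorem 1

*Finite-time bound.* The symmetric matrix $\boldsymbol P_t=\boldsymbol I-2\alpha_t\boldsymbol A_t$ has eigenvalues in $[0,1]$, so $\|\boldsymbol P_t\boldsymbol v_t\|^2\le\boldsymbol v_t^\top\boldsymbol P_t\boldsymbol v_t$. By (2), $\boldsymbol v_{t+1}$ is the midpoint of $\boldsymbol P_t\boldsymbol v_t$ and $\boldsymbol v_t-2\alpha_t\boldsymbol\nu_t$. Convexity of $\|\cdot\|^2$ and $\mathbb E_t[\boldsymbol\nu_t]=\boldsymbol 0$ give

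$$\begin{aligned}
\mathbb E_t\|\boldsymbol v_{t+1}\|^2&\le\tfrac12\,\boldsymbol v_t^\top(\boldsymbol I-2\alpha_t\boldsymbol G)\boldsymbol v_t+\tfrac12\big(\|\boldsymbol v_t\|^2+4\alpha_t^2\sigma^2\big)\\
&\le(1-\mu\alpha_t)\|\boldsymbol v_t\|^2+2\alpha_t^2\sigma^2.
\end{aligned} \tag{6}$$

Since $\mu\le\kappa$, the factors $1-\mu\alpha_t$ are positive. Induction on $T$ yields (3), and a geometric sum yields (4).

*Almost sure convergence.* Let $D_t=\alpha_t\|\boldsymbol v_t\|^2(\kappa+\|\boldsymbol\nu_t\|)$. Using $\mathbb E_t\|\boldsymbol\nu_t\|\le\sigma$ and then telescoping the expectation of (6), we get

$$\sum_t\mathbb E[D_t]\le(\kappa+\sigma)\sum_t\alpha_t\mathbb E\|\boldsymbol v_t\|^2\le\frac{\kappa+\sigma}{\mu}\Big(\|\boldsymbol v_0\|^2+2\sigma^2\sum_t\alpha_t^2\Big)<\infty.$$

Hence $\sum_tD_t<\infty$ on almost every sample path. Fix such a path, a number $\varepsilon\in(0,1]$, and a slot $s$.

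There is a first slot $\tau\ge s$ with $\|\boldsymbol v_\tau\|\le\varepsilon$. Otherwise $D_t\ge\kappa\varepsilon^2\alpha_t$ for all $t\ge s$, which is impossible because $\sum_t\alpha_t=\infty$. For $s\le t<\tau$, both $\|\boldsymbol v_t\|$ and $1$ are at most $\|\boldsymbol v_t\|^2/\varepsilon^2$. By (2) and the triangle inequality,

$$\|\boldsymbol v_s\|\le\|\boldsymbol v_\tau\|+\sum_{t=s}^{\tau-1}\alpha_t\big(\kappa\|\boldsymbol v_t\|+\|\boldsymbol\nu_t\|\big)\le\varepsilon+\frac1{\varepsilon^2}\sum_{t\ge s}D_t.$$

Letting $s\to\infty$ and then $\varepsilon\to0$ gives $\boldsymbol v_s\to\boldsymbol 0$. ∎

## Appendix B: Proof of Corollary 1

With $\theta=\alpha_t\kappa\in[0,1)$, write (2) as

$$\boldsymbol v_{t+1}=\theta\Big(\boldsymbol I-\frac{\boldsymbol A_t}{\kappa}\Big)\boldsymbol v_t+(1-\theta)\Big(\boldsymbol v_t-\frac{\alpha_t\boldsymbol\nu_t}{1-\theta}\Big).$$

The matrix $\boldsymbol I-\boldsymbol A_t/\kappa$ has eigenvalues in $[0,1]$, so the argument for (6) gives

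$$\begin{aligned}
\mathbb E_t\|\boldsymbol v_{t+1}\|^2&\le\theta\Big(1-\frac\mu\kappa\Big)\|\boldsymbol v_t\|^2+(1-\theta)\|\boldsymbol v_t\|^2+\frac{\alpha_t^2\sigma^2}{1-\theta}\\
&=(1-\mu\alpha_t)\|\boldsymbol v_t\|^2+\frac{\alpha_t^2\sigma^2}{1-\alpha_t\kappa}.
\end{aligned}$$

Induction gives the finite-time bounds. If $\sum_t\alpha_t^2<\infty$, then $\alpha_t\to0$, so the new noise terms are summable. The second part of Appendix A then applies with these terms in place of $2\alpha_t^2\sigma^2$. ∎

## Appendix C: Proof of Proposition 1

Let $\xi_t=\bar U_t-u(S_t)$. By the law of total variance, $\mathbb E_t[\xi_t^2]\le\sigma_U^2$ under either conditioning. Since $\mathbb E[\xi_t\mid\mathcal F_t,S_t]=0$ and $\|\boldsymbol k_t\|^2=|S_t|$,

$$\mathbb E_t\|\boldsymbol\nu_t\|^2=\rho^2+\mathbb E_t\big[\omega_t^2|S_t|\,\xi_t^2\big].$$

Every nonempty proper coalition has $\binom N{|S|}\ge N$, so $\omega(S)|S|\le1$ and hence $\omega(S)^2|S|\le1$. This proves the first claim.

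For the second claim, take $N=3$ and let $q$ be uniform on the six nonempty proper coalitions, each of which has weight $1/3$. Let the agents be fully redundant, with $\bar U_t(S)=1$ for every nonempty $S$. Then $\sigma_U^2=0$ under either conditioning. Writing $\boldsymbol 1$ for the all-ones vector, we have

$$\boldsymbol G=\tfrac1{18}\big(2\boldsymbol I+\boldsymbol 1\boldsymbol 1^\top\big),\qquad\boldsymbol b=\tfrac16\boldsymbol 1,\qquad\boldsymbol\psi^*=\tfrac35\boldsymbol 1.$$

Assumptions 1 and 3 hold with $\kappa=2/3$ and $\mu=1/9$. The residuals in (5) are $2/5$ on singletons and $-1/5$ on pairs, so $\rho^2=1/75$. Starting from $\boldsymbol\psi_0=\boldsymbol\psi^*$ with $0<\alpha_0\le3/4$ gives

$$\mathbb E\|\boldsymbol\psi_1-\boldsymbol\psi^*\|^2=\alpha_0^2/75>0,$$

whereas the right-hand side of (3) with $\sigma^2=0$ is zero. ∎
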